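# Ground Truth Inference When the Colluders Change from Task to Task: Sharp Thresholds with and without Gold Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Crowd workers may agree because they are accurate or because they collude. We determine when the two explanations can be separated if the colluding set changes from task to task. In our model, $W$ workers label every task, and tasks are independent and identically distributed. An unknown fixed set of at most $r$ workers may always collude, and at most $s$ others may join them on each task. Colluders act arbitrarily but do not see the labels of the remaining workers. The latter follow the Dawid-Skene model with unknown invertible confusion matrices in which the correct label is the most likely one.

For any number of classes, unlabeled tasks determine the joint law of the ground truth and the labels throughout this model if and only if $W\ge\max\{r+4s+3,\ 2(r+s)+1\}$. The same condition characterizes when the Bayes error can be approached. For a fixed panel that satisfies it, the minimax estimation error from $T$ tasks has order $\min\{1,\gamma^{-(4s+3)}T^{-1/2}\}$, where $\gamma\le1/8$ is a lower bound on worker quality. A second threshold governs gold tasks. If $W\ge r+2s+3$, only finitely many explanations exist, and a number of gold tasks that depends on the true law but not on $T$ restores the rate $T^{-1/2}$ at any fixed confidence level. Below this threshold, the gold sample size limits the rate.

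**Keywords:** collusion, crowdsourcing, gold tasks, identifiability, minimax rate

## 1. Introduction

Repeated labeling makes it possible to evaluate workers without knowing any correct answer. In the model of Dawid and Skene (1979), workers are independent given the ground truth, and three informative workers determine all parameters (Kruskal, 1977; Allman et al., 2009). Real workers, however, communicate (Yin et al., 2016), share answers, and copy from one another (Chen et al., 2018). Their agreement is then ambiguous evidence of skill.

Song, Liu, and Zhang (2021) singled out three obstacles to detecting such behavior. Collusion may occur on only some tasks, it may be confused with expertise, and a worker's partners may change between tasks. They developed a penalized pairwise likelihood method and proved its consistency under the assumption that the parameters are identifiable. They also observed a failure of identifiability in simulations and suggested gold tasks, whose answers are known, as a remedy. Their work leads to two questions. When do the labels contain enough information to separate changing collusion from expertise? When they do not, how much can a few gold tasks repair?

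Guarantees for adversarial crowdsourcing typically rely on a fixed set of workers who are always honest (Kleindessner and Awasthi, 2018; Ma and Olshevsky, 2020). With changing partners, no such set need exist. If just one random pair colludes on each task, then every worker can be contaminated and every pair can be dependent given the ground truth.

We answer both questions for a panel of $W$ workers with at most $r$ *persistent* colluders and at most $s$ *mobile* colluders per task. The assumptions are given in Section 2. The main ones are that honest workers are informative and better than random, and that colluders do not see their labels. The results are summarized below, and the negative statements concern the worst case over the model.

| Panel size | Joint laws consistent with the labels | Gold tasks needed for the rate $T^{-1/2}$ |
|---|---|---|
| $W\ge r+4s+3$ and $W>2(r+s)$ | Exactly one | None |
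| Otherwise, if $W\ge r+2s+3$ | Finitely many, possibly more than one | A number depending on the law, but not on $T$ |
| $W\le r+2s+2$ | Possibly a continuum | $o(T)$ gold tasks do not suffice |

The object recovered is the entire joint law of the ground truth and the labels. It determines the actual accuracy of each worker, the dependence among workers given the truth, and the Bayes rule against the collusion strategy in use. In the first regime we also obtain the minimax rate, including its exact dependence on worker quality. Finally, we show that composite likelihoods of order at most $4s+2$, and pairwise likelihoods in particular, cannot identify this model.

Section 2 defines the model and Section 3 constructs the estimator. Section 4 states the main theorems. Section 5 gives a recovery algorithm for exact label probabilities, and Section 6 treats inference and collusion detection. Sections 7 to 9 contain related work, examples, and conclusions. The main proofs are in the appendices.

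## 2. Setup

Let $\mathcal W=\{1,\dots,W\}$ be the workers and $\mathcal C=\{1,\dots,C\}$ the classes, with $C\ge2$. A task has ground truth $Y\in\mathcal C$ and receives labels $L=(L_1,\dots,L_W)$. We write their joint law as $P=(P_y)_{y\in\mathcal C}$, where $P_y(l)=p(Y=y,L=l)$ is a tensor with one mode per worker. The observable law is $P_+=\sum_yP_y$, and $m_y=p(Y=y)$. Throughout, $\|\cdot\|$ denotes the $\ell_1$ norm or the operator norm it induces.

Fix integers $0\le r\le W$ and $s\ge0$. There is an unknown set $R$ of $r$ persistent colluders. On each task, a set $S\subseteq\mathcal W\setminus R$ of at most $s$ mobile colluders joins them. The joint distribution of $Y$, $S$, and the labels of $R\cup S$ is arbitrary. Given these variables, every other worker $i$ answers independently according to row $a_{i,Y}$ of a confusion matrix $\boldsymbol a_i$. Equivalently,

$$P_y=\sum_{S\subseteq\mathcal W\setminus R,\ |S|\le s}\nu_{y,S}\otimes\bigotimes_{i\notin R\cup S}a_{i,y},\tag{1}$$

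where the $\nu_{y,S}$ are nonnegative measures on $\mathcal C^{R\cup S}$ whose masses sum to one.

Colluders are free to behave honestly, so $r$ and $s$ are only upper bounds. They may know the truth, form several groups, and submit equal or unequal labels. A worker whose answer is copied counts as a colluder on that task.

We assume that each $\boldsymbol a_i$ is invertible and that $[\boldsymbol a_i]_{y,y}>[\boldsymbol a_i]_{y,l}$ for $l\ne y$. The second condition fixes the names of the classes. Let $\mathcal M$ be the resulting set of laws. For $0<\gamma\le1$, let $\mathcal M_\gamma$ be the compact subset of laws having a representation in which

$$\|x\boldsymbol a_i\|\ge\gamma\|x\|\ \text{ for all row vectors }x,\qquad[\boldsymbol a_i]_{y,y}-[\boldsymbol a_i]_{y,l}\ge\gamma\ \text{ for }l\ne y.\tag{2}$$

Then $\mathcal M=\bigcup_\gamma\mathcal M_\gamma$.

We observe $L$ on $T$ tasks and $(Y,L)$ on $n\ge0$ gold tasks. All tasks are independent draws from $P$, which presumes that workers cannot recognize gold tasks.

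Our target is $P$. The ingredients of (1) are not identifiable in general. For example, a worker who occasionally deviates alone is indistinguishable from an honest worker with a slightly different confusion matrix. Both descriptions give the same $P$, and hence the same accuracies and posterior probabilities.

## 3. Separating Collusion from Expertise

### 3.1 Majority Operators

For $i\notin R$, define a linear operator on the mode of worker $i$ by

$$E_{i,y}\,x=(x\boldsymbol a_i^{-1})_y\;a_{i,y}.$$

It fixes $a_{i,y}$ and annihilates the other rows of $\boldsymbol a_i$. Under (2), its norm is at most $1/\gamma$. For a set $I\subseteq\mathcal W\setminus R$ of size $2d+1$, put

$$\operatorname{Maj}(x_i:i\in I)=\sum_{B\subseteq I,\ |B|>d}\ \prod_{i\in B}x_i\prod_{i\in I\setminus B}(1-x_i),\qquad\Pi_y^I=\operatorname{Maj}(E_{i,y}:i\in I).\tag{3}$$

Operators on different workers commute, so the substitution is well defined. The absolute values of the coefficients of $\operatorname{Maj}$ sum to at most $3^{|I|}$.

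**Lemma 1 (Exact separation)** *Suppose that $F$ is a linear combination of product tensors, each having the factor $a_{i,z}$ at all but at most $d$ workers outside $R$. If $I\subseteq\mathcal W\setminus R$ and $|I|=2d+1$, then $\Pi^I_yF=\mathbf 1\{y=z\}F$.*

**Proof** On each product tensor, at least $d+1$ of the operators act as the scalar $\mathbf 1\{y=z\}$. When $d+1$ arguments of $\operatorname{Maj}$ are set to the same bit, the remaining multilinear polynomial equals that bit on the Boolean cube, and hence identically. ∎

In particular, $\Pi_y^IP_+=P_y$ for *every* set $I$ of $2s+1$ workers outside $R$. An ordinary majority vote suffers from honest mistakes as well as from collusion. The operator majority separates the classes exactly at the level of distributions, because the matrix inverses remove the honest noise.

These operators depend on unknown matrices, so we do not apply them to data. We use them to compare two competing explanations of the same data. Each explanation supplies operators on $2s+1$ workers, and these commute when the two sets are disjoint. One spare worker allows the sets to move past each other, one worker at a time. This accounts for the number $2(2s+1)+1=4s+3$.

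### 3.2 Minimum Distance Estimation

Let $\hat p$ be the empirical law of the unlabeled tasks and $\hat g$ that of the gold tasks. We choose

$$\hat P\in\operatorname*{argmin}_{Q\in\mathcal M_\gamma}\Phi(Q),\qquad\Phi(Q)=\sqrt T\,\|Q_+-\hat p\|+\sqrt n\,\|Q-\hat g\|,\tag{4}$$

omitting the second term when $n=0$. For $0<\alpha<1$, write

$$b_\alpha=2C^{(W+1)/2}+2\sqrt{\log(1/\alpha)}.$$

The Cauchy-Schwarz inequality gives $\mathbb E\Phi(P)\le2C^{(W+1)/2}$. Changing one unlabeled or gold task changes $\Phi(P)$ by at most $2/\sqrt T$ or $2/\sqrt n$, respectively. The bounded differences inequality therefore gives $\Phi(P)\le b_\alpha$ with probability at least $1-\alpha$. If $P\in\mathcal M_\gamma$, then $\Phi(\hat P)\le\Phi(P)$, so on this event

$$\sqrt T\,\|\hat P_+-P_+\|+\sqrt n\,\|\hat P-P\|\le2\Phi(P)\le2b_\alpha.\tag{5}$$

It remains to determine when accuracy for $P_+$ implies accuracy for $P$.

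## 4. Identifiability and Asymptotic Properties

The two relevant conditions are

$$W\ge r+4s+3\quad\text{and}\quad W\ge2(r+s)+1,\tag{U}$$

$$W\ge r+2s+3.\tag{F}$$

The *excess error* of a rule $\hat y:\mathcal C^W\to\mathcal C$ is its error probability on a new task minus that of the Bayes rule that knows $P$. It equals $\sum_l[\max_yP_y(l)-P_{\hat y(l)}(l)]$.

**Theorem 2 (Threshold without gold tasks)** *The following statements are equivalent.*

*(a) Condition (U) holds.*

*(b) Any $P,P'\in\mathcal M$ with $P_+=P'_+$ are equal.*

*(c) Some procedure using only unlabeled tasks has expected excess error tending to zero as $T\to\infty$, for every $P\in\mathcal M$.*

*Moreover, under (U), all $P,P'\in\mathcal M_\gamma$ satisfy*

$$\|P-P'\|\le\kappa_U\|P_+-P'_+\|,\qquad\kappa_U=3C^2(4s+3)\,27^{2s+1}\gamma^{-(4s+3)}.\tag{6}$$

Thus almost half of a panel may collude if the colluders stay fixed, but only about a quarter may do so if they change. The constant $\kappa_U$ does not depend on $W$, $r$, the class proportions, or the collusion strategy.

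The theorem tolerates small violations of the model. Suppose that $P$ is within distance $\xi$ of $\mathcal M_\gamma$, for instance because the bound $s$ is occasionally exceeded. For $n=0$, applying (6) to $\hat P$ and the nearest law in $\mathcal M_\gamma$ gives $\|\hat P-P\|\le\xi+2\kappa_U(\xi+b_\alpha/\sqrt T)$ with probability at least $1-\alpha$.

The next result shows that the power of $\gamma$ in (6) is exact.

**Theorem 3 (Minimax rate)** *Assume (U), $n=0$, and $0<\gamma\le1/8$. For all $T\ge1$,*

$$\inf_{\tilde P}\sup_{P\in\mathcal M_\gamma}\mathbb E\|\tilde P-P\|\asymp\min\left\{1,\frac{1}{\gamma^{4s+3}\sqrt T}\right\},$$

*with constants depending only on $W$ and $C$. Estimator (4) attains this rate. The lower bound already holds for estimating $m_1$.*

For a fixed panel, each mobile colluder therefore multiplies the required number of tasks by a factor of order $\gamma^{-8}$. Persistent colluders leave the exponent unchanged.

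A larger panel does not remove the need for statistics of high order.

**Theorem 4 (Limits of composite likelihood)** *For every $W,C,r,s$, there are $P,P'\in\mathcal M$ with $m_1\ne m_1'$ under which every set of at most $4s+2$ workers has the same label distribution. If $r=0$, the label distribution of any $4s+3$ workers determines $(m_y)_{y\in\mathcal C}$.*

We now turn to gold tasks. Put $\kappa_F=C(3/\gamma)^{2s+3}$.

**Theorem 5 (Threshold with gold tasks)**

*(a) Assume (F). Each observable law is shared by at most finitely many members of $\mathcal M$. For every $P\in\mathcal M_\gamma$ there is $\eta>0$ such that, for each $T\ge1$ and $n\ge(2b_\alpha/\eta)^2$, estimator (4) satisfies*

$$\|\hat P-P\|\le\frac{4\kappa_Fb_\alpha}{\sqrt T}$$

*with probability at least $1-\alpha$.*

*(b) If (F) fails, there are a constant $c>0$ and a curve of distinct laws in $\mathcal M_{1/8}$ with a common observable law such that the following holds. For any sequence $n=n_T\to\infty$ and any sequence of estimators $\tilde m_1$, some law on the curve satisfies*

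$$\limsup_{T\to\infty}\,p\left(|\tilde m_1-m_1|>c/\sqrt n\right)>0.$$

Under (F), the gold tasks only select one of finitely many explanations, and the unlabeled tasks supply the precision. The radius $\eta$ depends on $P$, so this guarantee is pointwise, whereas Theorem 3 is uniform. When $r=s=0$, both thresholds reduce to the classical requirement of three workers.

## 5. Algebraic Algorithm

Problem (4) is nonconvex, and we do not claim that it can be solved efficiently as $W$ grows. When $r=0$, however, the exact table $P_+$ can be decomposed by linear algebra. The method also allows more hidden task types than labels. For example, a type may consist of a true class together with a difficulty level.

Let $q=\lfloor(W-1)/2\rfloor$, and define the complex vector space

$$\mathcal Z=\bigcap_{|I|=q}\{XP_+:\ X\text{ is a linear operator acting only on the workers in }I\}.$$

For $Q,Q'\in\mathcal Z$, choose any $I$ of size $q$, write $Q=X_IP_+$, and set $Q*Q'=X_IQ'$. An *idempotent* satisfies $Q*Q=Q$. A nonzero idempotent is *primitive* if it is not the sum of two nonzero idempotents whose product is zero.

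**Theorem 6 (Recovery from the exact table)** *Let $r=0$, and let (1) hold for $K$ hidden types, each with positive probability. In place of the assumptions on $\boldsymbol a_i$ in Section 2, suppose that each $\boldsymbol a_i$ is a $K\times C$ stochastic matrix in which any $k$ rows are linearly independent, where $2\le k\le K$. If*

$$q\ge s+\frac{(s+1)(K-1)}{k-1},\tag{7}$$

*then $(\mathcal Z,*)$ is a commutative associative algebra with unit $P_+$, and its primitive idempotents are exactly $P_1,\dots,P_K$.*

For $K=k=C$, condition (7) is $W\ge4s+3$. The theorem yields the following procedure.

Step 1: Compute a basis of $\mathcal Z$ by intersecting the displayed subspaces.

Step 2: Choose a generic $Q\in\mathcal Z$ and form the matrix of $Q'\mapsto Q*Q'$.

Step 3: Return the components of $P_+$ in the generalized eigenspaces of this matrix.

A finite-dimensional commutative unital complex algebra is a direct sum of local algebras, one for each primitive idempotent. Multiplication by a generic element has a single eigenvalue on each summand, and these eigenvalues are distinct. The procedure therefore returns $P_1,\dots,P_K$ up to order. It needs no knowledge of $s$, $K$, $k$, or the confusion matrices. Its cost is one spectral decomposition and a number of arithmetic operations polynomial in the table size $C^W$. Our sampling guarantees apply to (4), not to this procedure.

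## 6. Ground Truth Inference and Collusion Detection

We return to the model of Section 2 and infer the truth by $\hat y(l)\in\operatorname{argmax}_y\hat P_y(l)$. To measure collusion, we compare the disagreement of two workers with the disagreement that their error rates alone would produce:

$$H_{i,j}=1-\frac{p(L_i\ne L_j)}{d_{i,j}},\qquad d_{i,j}=\sum_ym_y\sum_{l\ne l'}p(L_i=l\mid Y=y)\,p(L_j=l'\mid Y=y).$$

Song et al. (2021) assume that a pair colludes with a fixed probability, agrees when it colludes, and otherwise answers independently with these conditional marginals. Whenever those assumptions hold, $H_{i,j}$ equals their collusion probability. In general it measures excess agreement, and it need not reveal who communicated. Let $\hat H_{i,j}$ be its value under $\hat P$.

**Corollary 7 (Bayes inference and selection consistency)** *Fix $P\in\mathcal M_\gamma$. Assume either (U) with $n=0$, or (F) with $n=n_T\to\infty$ arbitrarily slowly. Then $\hat y$ is a Bayes rule with probability tending to one. If all $m_y$ and $d_{i,j}$ are positive, then $\hat H_{i,j}-H_{i,j}=O_p(T^{-1/2})$, and with probability tending to one,*

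$$\{(i,j):|\hat H_{i,j}|>T^{-1/4}\}=\{(i,j):H_{i,j}\ne0\}.$$

**Proof** By (5), (6), and Theorem 5, $\|\hat P-P\|=O_p(T^{-1/2})$. The rule $\hat y$ is Bayes once this distance is smaller than every nonzero gap $|P_y(l)-P_z(l)|$. The other claims follow because $H_{i,j}$ is a smooth function of the law near $P$. ∎

## 7. Related Work

Identifiability for independent workers follows from the theorem of Kruskal (1977); see Sidiropoulos and Bro (2000) and Allman et al. (2009). Bhaskara et al. (2014) proved a stable version, and Zhang et al. (2016) developed spectral estimation for crowdsourcing. Theorems 2 and 6 allow a changing subset of the coordinates of every observation to be corrupted. For $s=0$, Theorem 4 is the familiar ambiguity of second moments, which Ibrahim et al. (2019) remove by additional conditions on the confusion matrices.

The closest studies of adversarial workers use a fixed honest set. Kleindessner and Awasthi (2018) consistently estimate error probabilities when almost half of the workers depart arbitrarily from the one-coin model. Ma and Olshevsky (2020) treat sparse assignments through robust rank-one matrix completion. Traganitis and Giannakis (2021) use general confusion matrices and, as we do, assume that adversaries do not see honest labels. They require more than $C^2$ honest workers, together with an honest majority or a trusted worker. These papers provide efficient algorithms for persistent adversaries. Our results also cover panels in which no worker is always honest, and they determine the full joint law.

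Other studies prescribe a form of dependence, such as latent groups (Jaffe et al., 2016) or an Ising model (Balasubramanian et al., 2026). We take the problem of changing partners from Song et al. (2021). Their pairwise model and ours are not nested: they restrict the behavior of each pair, while we restrict the number of colluders per task. Related corruption patterns appear as mobile adversaries in cryptography (Ostrovsky and Yung, 1991) and as cellwise outliers in robust statistics (Alqallaf et al., 2009).

Several ingredients of our proofs have precedents. Inverting a confusion matrix is a standard noise correction (Natarajan et al., 2013). Riedel (2017) compares decompositions of a quantum state by commuting projections recorded on disjoint regions. We use the same principle, with nonorthogonal majority operators and a path of regions that yields the exact threshold and exponent. The algebra $\mathcal Z$ is a variant, for groups of modes, of the centroid of a tensor (see Brooksbank et al., 2020). For binary labels with identical workers and symmetric strategies, $4s+3$ is the Hermite interpolation count for four nodes of multiplicity $s+1$, known from generalized additive decompositions of binary forms (Iarrobino and Kanev, 1999). Our lower bounds turn the corresponding linear relations into probability laws.

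## 8. Examples

The simulations of Song et al. (2021) use ten workers and a fixed colluding group of three or five. For the group of three, (U) holds with $r=3$. It still holds with $s=1$, so one further, changing worker could join the group on every task without destroying identifiability.

For the group of five, (U) fails. In their Scenario 8 with constant collusion, these five workers are always wrong. They can equally be described as perfect workers for the reversed truth, with the other five colluding. Condition (F) does hold for $r=5$, even with $s=1$. Theorem 5 therefore confirms, for estimator (4), their suggestion that gold tasks resolve this case.

Finally, suppose that there are no persistent colluders and that one arbitrary pair may collude on each task. Then eleven workers are necessary and sufficient without gold tasks. Seven are necessary and sufficient if a bounded number of gold tasks is allowed, in the sense of Theorem 5.

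## 9. Conclusions and Future Work

For a panel with bounded numbers of persistent and mobile colluders, we have found the exact size at which unlabeled tasks separate collusion from expertise, and the exact size at which a bounded number of gold tasks suffices. We have also determined the minimax rate in the first regime.

Several questions remain. Our estimator uses the full label table, so efficient methods for large panels and sparse assignments are needed. The thresholds concern the least favorable strategies, and typical strategies may be identifiable with fewer workers. It would also be useful to quantify the radius $\eta$ in Theorem 5 and to determine when (7) is sharp.

## Appendix A. Proof of the Stability Inequality (6)

Let $P,P'\in\mathcal M_\gamma$, and use primes for all objects belonging to $P'$. Put $D=P_+-P'_+$ and, in this appendix, $q=2s+1$.

*Step 1: a path of disjoint sets.* Since $W-2r\ge q$, there is a set $N=\{w_1,\dots,w_q\}$ outside $R\cup R'$. Since $W-r\ge2q+1$, we can choose distinct workers $u_1,\dots,u_{q+1}$ outside $R\cup N$, and distinct workers $v_1,\dots,v_{q+1}$ outside $R'\cup N$. Order the two lists so that any worker appearing in both has the same index in both. For $0\le k\le q$, let

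$$I_k=\{u_1,\dots,u_k,w_{k+1},\dots,w_q\},\qquad J_k=\{w_1,\dots,w_k,v_{k+2},\dots,v_{q+1}\}.$$

These sets have size $q$, each $I_k$ avoids $R$, each $J_k$ avoids $R'$, and $I_0=J_q=N$. Every pair $(I,J)$ of the form $(I_k,J_k)$ or $(I_{k+1},J_k)$ is disjoint and omits at most one element of $N$. Hence

$$|I\cup J\cup N|\le2q+1=4s+3.\tag{8}$$

*Step 2: telescoping.* For such a pair, $\Pi_y^I$ and $\Pi_z'^J$ commute. Lemma 1 gives

$$\Pi_y^I\Pi_z'^JD=\Pi_z'^JP_y-\Pi_y^IP'_z.$$

Define

$$\Gamma_{yz}=\sum_{k=0}^q\Pi_y^{I_k}\Pi_z'^{J_k}-\sum_{k=0}^{q-1}\Pi_y^{I_{k+1}}\Pi_z'^{J_k},\qquad U_{yz}=\Pi_y^NP'_z,\qquad V_{yz}=\Pi_z'^NP_y.$$

All intermediate terms cancel, leaving

$$\Gamma_{yz}D=V_{yz}-U_{yz}.\tag{9}$$

*Step 3: separating different classes.* Let $y\ne z$ and $h(x)=x_y-x_z$. For $i\in N$, condition (2) gives $h(a_{i,y})\ge\gamma$ and $h(a'_{i,z})\le-\gamma$. Define

$$G_ix=\frac{h(x)-h(a'_{i,z})\sum_lx_l}{h(a_{i,y})-h(a'_{i,z})}\;a_{i,y}.$$

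This operator fixes $a_{i,y}$, annihilates $a'_{i,z}$, and has norm at most $1/\gamma$. In particular,

$$G_iE_{i,y}=E_{i,y},\qquad G_iE'_{i,z}=0.\tag{10}$$

Let $G=\operatorname{Maj}(G_i:i\in N)$. Each summand of $\Pi_y^N$ in (3) contains at least $s+1$ factors $E_{i,y}$. Each summand of $\Pi_z'^N$ contains at least $s+1$ factors $E'_{i,z}$. By (10) and the argument of Lemma 1, $G\Pi_y^N=\Pi_y^N$ and $G\Pi_z'^N=0$. Applying $G$ to (9) gives

$$U_{yz}=-G\Gamma_{yz}D\qquad(y\ne z).\tag{11}$$

*Step 4: norms.* Expand one product $G\Pi_y^I\Pi_z'^J$ into monomials. The absolute values of the coefficients sum to at most $27^q$. Since $I$ and $J$ are disjoint, (10) shows that the operator at any one worker is the identity, $0$, $E_{i,y}$, $E'_{i,z}$, or $G_i$. Each worker thus contributes at most one factor $1/\gamma$. By (8), every monomial has norm at most $\gamma^{-(4s+3)}$.

Set $\beta=(2q+1)27^q\gamma^{-(4s+3)}\|D\|$. The same expansion without $G$ gives $\|\Gamma_{yz}D\|\le\beta$ for all $y,z$. By (9) and (11), $\|U_{yz}\|\le\beta$ and $\|V_{yz}\|\le2\beta$ for $y\ne z$.

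Finally, Lemma 1 gives $P_y=\Pi_y^ND+\sum_zU_{yz}$ and $P'_y=-\Pi_y'^ND+\sum_zV_{zy}$. Therefore

$$P_y-P'_y=(\Pi_y^N+\Pi_y'^N)D-\Gamma_{yy}D+\sum_{z\ne y}(U_{yz}-V_{zy}).$$

The first term has norm at most $2(3/\gamma)^q\|D\|\le\beta$, so $\|P_y-P'_y\|\le3C\beta$. Summing over $y$ proves (6). ∎

## Appendix B. Construction of Competing Explanations

### B.1 Turning Derivatives into Collusion Strategies

Fix $0<\gamma\le1/8$. Let $e_y$ be the standard basis vectors, and let $\boldsymbol a$ have rows $a_y=4\gamma e_y+(1-4\gamma)\mathbf 1/C$. Put

$$\delta=a_2-a_1,\qquad x(t)=a_1+t\delta,\qquad t_0=1/(2C).$$

For $-t_0\le t\le1+t_0$, the vector $x(t)$ is a probability vector with entries at least $1/(4C)$.

If $|t_1|\le t_0$ and $|t_2-1|\le t_0$, replacing the first two rows of $\boldsymbol a$ by $x(t_1)$ and $x(t_2)$ gives a matrix satisfying (2). Indeed, its diagonal margins are at least $2\gamma$. It equals $M\boldsymbol a$ for a matrix $M$ with $\|vM-v\|\le\|v\|/2$ for all $v$. Also $\|v\boldsymbol a\|\ge2\gamma\|v\|$, because $4\gamma v=v\boldsymbol a-(1-4\gamma)\big(\sum_l(v\boldsymbol a)_l\big)\mathbf 1/C$.

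Let the workers in $R$ answer independently and uniformly, with joint law $u_R$. Define

$$X(t)=u_R\otimes x(t)^{\otimes(W-r)}.$$

For a polynomial $f$, write $f^{[j]}=f^{(j)}/j!$. Then $X^{[j]}(t)$ is the sum of the tensors obtained by replacing $j$ of the factors $x(t)$ by $\delta$.

**Lemma 8 (Positivity)** *Suppose that $-t_0\le t\le1+t_0$, $c_0>0$, and $\sum_{j=1}^s(4CW)^j|c_j|\le c_0/2$. Then $\sum_{j=0}^sc_jX^{[j]}(t)$ has the form (1) with honest row $x(t)$. Its mass is $c_0$, and its entries are at least $(c_0/2)(4C)^{-W}$.*

**Proof** For $|S|=j\ge1$, take

$$\nu_S=u_R\otimes\big(c_j\delta^{\otimes S}+|c_j|(4C)^jx(t)^{\otimes S}\big),$$

which is nonnegative. Take $\nu_\emptyset=\big(c_0-\sum_{S\ne\emptyset}|c_{|S|}|(4C)^{|S|}\big)u_R$, whose mass is at least $c_0/2$. The added terms cancel in (1). The total mass is $c_0$ because the entries of $\delta$ sum to zero. ∎

In all constructions based on $X(t)$, each class $y\ge3$ has the fixed tensor $m_*\,u_R\otimes a_y^{\otimes(W-r)}$, where $m_*=(4C)^{-W}/16$. The first two classes share the remaining mass $w=1-(C-2)m_*\ge1/2$. When Lemma 8 applies to both, one of them has entries at least $(4C)^{-W}/8$. A class $y\ge3$ is then never a Bayes label.

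### B.2 A Pair of Laws from Four Residues

For $\rho>0$ and small $\varepsilon>0$, let

$$\omega(t)=[t(t-\varepsilon)(t-1)(t-1-\rho\varepsilon)]^{s+1},\qquad F_\tau=\operatorname{Res}_{t=\tau}\frac{X(t)}{\omega(t)}.$$

All estimates below are uniform in $\gamma\le1/8$ and in $\rho$ on compact subsets of $(0,\infty)$.

Pair the roots as $\{0,\varepsilon\}$ and $\{1,1+\rho\varepsilon\}$. For a root $\tau$, let $\tau+\Delta$ be its partner. The factor of $1/\omega$ coming from the other pair equals $1+O(\varepsilon)$ at $\tau$ and has bounded derivatives there. Moreover,

$$(u-\Delta)^{-(s+1)}=(-\Delta)^{-(s+1)}\sum_{k\ge0}\binom{s+k}{s}(u/\Delta)^k.$$

Extracting the residue gives

$$F_\tau=\frac{(-1)^{s+1}}{\Delta^{2s+1}}\sum_{j=0}^s\left[\binom{2s-j}{s}+O(\varepsilon)\right]\Delta^jX^{[j]}(\tau).\tag{12}$$

The masses of $F_0$ and $F_1$ have the same sign, and those of $F_\varepsilon$ and $F_{1+\rho\varepsilon}$ have the opposite sign. Choose the real number $\mu$ so that $\mu(F_0+F_1)$ has mass $w$. Then $|\mu|\asymp\varepsilon^{2s+1}$. Set

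$$P_1=\mu F_0,\qquad P_2=\mu F_1,\qquad P'_1=-\mu F_\varepsilon,\qquad P'_2=-\mu F_{1+\rho\varepsilon}.$$

By (12), Lemma 8 applies to all four tensors when $\varepsilon$ is small.

Since $\omega$ has degree $4s+4$, the residues of $t^j/\omega(t)$ sum to zero for $j\le4s+2$. Hence

$$P_+-P'_+=\mu\sum_{j=4s+3}^{W-r}X^{[j]}(0)\,\frac1{2\pi\mathrm i}\oint_{|t|=3}\frac{t^j}{\omega(t)}\,dt.\tag{13}$$

The right side has mass zero, so $P$ and $P'$ are both probability laws in $\mathcal M_\gamma$. As $\|\delta\|=8\gamma\le1$, we also get

$$\|P_+-P'_+\|=O(\varepsilon^{2s+1}\gamma^{4s+3}).\tag{14}$$

Integrating instead over $|t|=1/2$, which encloses only the first pair of roots, gives

$$P_1-P'_1=\mu\,[\Xi+O(\varepsilon)],\qquad\Xi=\operatorname{Res}_{t=0}\frac{X(t)}{[t(t-1)]^{2s+2}}.\tag{15}$$

The mass of $\Xi$ is the coefficient of $t^{2s+1}$ in $(1-t)^{-(2s+2)}$, namely $\binom{4s+2}{2s+1}$. Thus

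$$|m_1-m'_1|\asymp\varepsilon^{2s+1}.\tag{16}$$

For $C=2$, this pair can be realized by duplicated answers alone. In that case $\Delta\delta=|\Delta|\lambda(e_l-x(\tau))$ for some $\lambda>0$ and some label $l$. After substitution in (12) and removal of the prefactor, the term in which exactly the workers of $S$ are forced to answer $l$ has coefficient

$$(|\Delta|\lambda)^{|S|}\left[\binom{2s-|S|}{s}+O(\varepsilon)\right]>0.$$

So on each task a single group of at most $s$ workers, possibly of size one, submits a common label.

## Appendix C. Proofs of Theorems 2–5

### C.1 Proof of Theorem 2

Under (U), inequality (6) gives (b). For (c), use (4) with $\gamma_T=1/\log(T+2)$. Every $P\in\mathcal M$ eventually belongs to $\mathcal M_{\gamma_T}$, so (5) and (6) give $\mathbb E\|\hat P-P\|\to0$. The excess error of the rule $\operatorname{argmax}_y\hat P_y(l)$ is at most $\|\hat P-P\|$.

Suppose that (U) fails. It suffices to find $P,P'\in\mathcal M$ with $P_+=P'_+$ and a label vector at which their Bayes labels are unique and different. The data then have the same distribution under both laws, while the two excess errors of any rule sum to at least a positive constant. This contradicts both (b) and (c).

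*Case 1: $W\le r+4s+2$.* Use Appendix B.2 with $\gamma=1/8$. The sum in (13) is empty, so $P_+=P'_+$. Choose $l$ with $\Xi(l)\ne0$. By (12), as $\varepsilon\to0$,

$$(P_1+P'_1-P_2-P'_2)(l)\to2w\,\frac{\rho^{2s+1}X(0)(l)-X(1)(l)}{1+\rho^{2s+1}}.$$

The limit changes sign on a suitable compact interval of positive $\rho$. For each sufficiently small $\varepsilon$, continuity gives a $\rho$ in that interval at which the left side is zero. Combined with $P_1+P_2=P'_1+P'_2$, this yields $P_1(l)=P'_2(l)$ and $P_2(l)=P'_1(l)$. By (15), $P_1(l)\ne P'_1(l)$. The Bayes label at $l$ is therefore 1 under one law and 2 under the other.

*Case 2: $r+4s+3\le W\le2(r+s)$.* Split the workers into two nonempty groups of size at most $r+s$. Let $Z_1,Z_2$ be independent uniform labels, and let everyone in group $j$ report $Z_j$. Under $P$, set $Y=Z_1$, so that the first group is perfect and the second colludes. Under $P'$, set $Y=Z_2$. These laws have the required property at every label vector with $Z_1\ne Z_2$. ∎

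### C.2 Proof of Theorem 3

The upper bound follows from (5), (6), the bound on $\mathbb E\Phi(P)$, and $\|\hat P-P\|\le2$.

For the lower bound, use Appendix B.2 with $\rho=1$ and

$$\varepsilon^{2s+1}=c\min\{1,\gamma^{-(4s+3)}T^{-1/2}\},$$

where $c>0$ is small in terms of $W$ and $C$. Lemma 8 bounds the entries of $P'_+$ away from zero. By (14),

$$\mathrm{KL}(P_+\|P'_+)\le\chi^2(P_+\|P'_+)=O(c^2/T).$$

By Pinsker's inequality, the two laws of $T$ unlabeled tasks have total variation distance at most $1/2$. Under one of them, any estimator therefore has error at least $|m_1-m'_1|/2$ with probability at least $1/4$. Now apply (16). ∎

### C.3 Proof of Theorem 4

Take the pair from Appendix B.2. Every term of $X^{[j]}(0)$ has $j$ factors with sum zero, so its marginal on fewer than $j$ workers vanishes. The first claim follows from (13) and (16). For the second, restricting (1) to a subpanel preserves the model, and Theorem 2 applies to that subpanel. ∎

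### C.4 Proof of Theorem 5

*Part (a).* Fix $R$. By (1), a law $Q$ is a polynomial function of the parameters $\theta=(\boldsymbol a_i,\nu_{y,S})$. Consider a smooth curve of admissible parameters. By the product rule, each term of the derivative $\dot Q_y$ has the factor $a_{i,y}$ at all but at most $s+1$ workers outside $R$. Condition (F) supplies a set $I$ of $2s+3$ workers outside $R$. Lemma 1, with $d=s+1$ and the current confusion matrices, gives

$$\dot Q_y=\Pi_y^I\dot Q_+.\tag{17}$$

If the parameters satisfy (2), it follows that $\|\dot Q\|\le\kappa_F\|\dot Q_+\|$.

We use two facts about a real semialgebraic set $A$ (Bochnak et al., 1998, Propositions 2.9.10 and 8.1.13). First, $A$ is a finite union of connected smooth submanifolds. Second, if $\theta_0$ belongs to the closure of $A$, there is an analytic curve $\theta(t)$, defined for $|t|<1$, with $\theta(0)=\theta_0$ and $\theta(t)\in A$ for $t>0$.

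The admissible parameters producing a given observable law form a semialgebraic set. By (17), $Q$ is constant on each of its finitely many connected smooth pieces. There are finitely many choices of $R$, so there are finitely many joint laws.

Next, we claim that each $P\in\mathcal M_\gamma$ has a radius $\eta>0$ for which

$$Q\in\mathcal M_\gamma,\ \ \|Q-P\|\le\eta\quad\Longrightarrow\quad\|Q-P\|\le2\kappa_F\|Q_+-P_+\|.\tag{18}$$

Otherwise, some sequence $Q\to P$ violates the last inequality. By compactness, a subsequence has a common $R$ and parameters converging to a point $\theta_0$ that represents $P$. The parameters that satisfy (2) and violate the inequality form a semialgebraic set. Choose an analytic curve entering this set from $\theta_0$. Along it,

$$Q(\theta(t))-P=t^kV+O(t^{k+1})$$

for some $k\ge1$ and $V\ne0$. Letting $t\downarrow0$ in the violated inequality gives $\|V\|\ge2\kappa_F\|V_+\|$. The derivative bound, divided by $kt^{k-1}$, gives $\|V\|\le\kappa_F\|V_+\|$. Together they force $V=0$, a contradiction.

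Finally, if $n\ge(2b_\alpha/\eta)^2$, then (5) gives $\|\hat P-P\|\le\eta$ and $\|\hat P_+-P_+\|\le2b_\alpha/\sqrt T$. Applying (18) completes part (a).

*Part (b).* Use Appendix B.1 with $\gamma=1/8$. On polynomials of degree at most $2s+2$, define

$$\Lambda(f)=\sum_{j=0}^sc_{1,j}f^{[j]}(0)+\sum_{j=0}^sc_{2,j}f^{[j]}(1).$$

Choose $c_{k,0}=w/2$ and $c_{k,s}>0$ for $k=1,2$, with the inequality in Lemma 8 strict. Let

$$\psi(t_1,t_2)=\Lambda\big([(t-t_1)(t-t_2)]^{s+1}\big).$$

Then $\psi(0,1)=0$ and $\partial_2\psi(0,1)=-(s+1)c_{2,s}\ne0$. The implicit function theorem gives a smooth curve of zeros $(t_1(u),t_2(u))$ with $t_1(u)=u$ and $t_2(0)=1$.

By Hermite interpolation, the map sending $f$ to its derivatives of orders $0,\dots,s$ at these two points is onto. Its kernel is spanned by $[(t-t_1(u))(t-t_2(u))]^{s+1}$, which $\Lambda$ annihilates. There are therefore unique smooth coefficients with $c_{k,j}(0)=c_{k,j}$ and

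$$\Lambda(f)=\sum_{k=1}^2\sum_{j=0}^sc_{k,j}(u)f^{[j]}(t_k(u)).\tag{19}$$

Set $P^u_k=\sum_jc_{k,j}(u)X^{[j]}(t_k(u))$ for $k=1,2$. For small $|u|$, Lemma 8 shows that this defines a law in $\mathcal M_{1/8}$. Since $\deg X\le W-r\le2s+2$, we have $P_1^u+P_2^u=\Lambda(X)$. The observable law is thus constant along the curve.

To see that $m_1=c_{1,0}(u)$ varies, take

$$f(t)=\int_t^1v^s(1-v)^{s+1}\,dv.$$

This polynomial has degree $2s+2$ and vanishes to order $s+2$ at $1$. It satisfies $f(0)>0$, $f^{[j]}(0)=0$ for $1\le j\le s$, and $f^{[s+1]}(0)=-1/(s+1)$. Differentiating (19) at $u=0$ gives

$$0=\dot c_{1,0}(0)f(0)-c_{1,s},$$

so $\dot c_{1,0}(0)>0$.

We may therefore parametrize a compact arc of the curve smoothly by $m=m_1$. All entries of these laws are bounded away from zero, so the divergence for one gold task between $m$ and $m'$ is $O((m-m')^2)$. The unlabeled tasks contribute no divergence. For small $c$, the data laws at $m$ and $m+3c/\sqrt n$ thus have total variation distance at most $1/2$.

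Let $e_T(m)=p_m(|\tilde m_1-m|>c/\sqrt n)$. Then $e_T(m)+e_T(m+3c/\sqrt n)\ge1/2$ whenever both points lie on the arc. Integration shows that $\liminf_T\int e_T(m)\,dm>0$. By bounded convergence, $e_T(m)$ cannot tend to zero for every $m$. ∎

## Appendix D. Proof of Theorem 6

Here $q=\lfloor(W-1)/2\rfloor$, and (7) implies $q\ge2s+1$. For a fixed type $y$, choose for each worker $i$ a basis containing $a_{i,y}$. The *defect* of a product basis tensor is the set of workers at which its factor is not $a_{i,y}$. For $|I|=q$, let $\mathcal U_y^I$ be the span of the basis tensors on $I$ whose defects have size at most $s$.

*Step 1: the spaces $\mathcal U_1^I,\dots,\mathcal U_K^I$ are linearly independent.* Suppose that $\sum_zF_z=0$, with $F_z\in\mathcal U_z^I$ and $F_y\ne0$. Choose a basis tensor $\beta$ occurring in $F_y$ whose defect $S$ has maximal size.

Repeat an ordered list of the $K-1$ other types $s+1$ times, and cut the result into consecutive blocks of length $k-1$, allowing a shorter last block. No block repeats a type. By (7), the blocks can be assigned to distinct workers in $I\setminus S$.

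At each such worker, choose a functional equal to one on $a_{i,y}$ and zero on the rows in its block. At every other worker, use the coordinate functional of the factor of $\beta$. The product of these functionals annihilates each $F_z$ with $z\ne y$, since $s+1$ different workers annihilate row $z$. A basis tensor in $F_y$ survives only if it agrees with $\beta$ on $S$, and maximality then makes it equal to $\beta$. The functional is therefore nonzero on $F_y$, a contradiction.

It follows that there is an operator on $I$ that fixes $\mathcal U_y^I$ and annihilates the other spaces. It sends $P_z$ to $\mathbf 1\{y=z\}P_z$. In particular, $P_y\in\mathcal Z$.

*Step 2: the product.* For each $I$ of size $q$, write $Q=X_IP_+$ and $Q'=X'_IP_+$. If $I$ and $J$ are disjoint, then

$$X_IQ'=X_IX'_JP_+=X'_JQ.$$

Hence $X_IQ'$ does not depend on the choice of $X_I$. Two sets of size $q$ that differ in one worker have a common disjoint set $J$, because $W\ge2q+1$. So $X_IQ'$ does not depend on $I$ either, and the same identity proves commutativity.

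The formula $Q*Q'=X_IX'_IP_+$, valid for all $I$, proves closure and associativity. The unit is $P_+$. By Step 1, $P_y*P_z=\mathbf 1\{y=z\}P_z$.

*Step 3: primitivity.* Suppose that $P_y=Q+Q'$ for nonzero idempotents with $Q*Q'=0$. For every $I$, we have $Q=Q*P_y=X_IP_y$. Thus each defect occurring in $Q$ has at most $s$ elements outside $I$. Any $s+1$ workers are avoided by some $I$, so these defects have size at most $s$. The same holds for $Q'$.

Choose basis tensors $\beta$ in $Q$ and $\beta'$ in $Q'$, each with a defect of maximal size. Since $W\ge q+2s$, some set $J$ of size $q$ avoids both defects. Apply to $Q$ the coordinate functionals of $\beta$ at all workers outside $J$. By maximality, the result is a nonzero multiple of $A=\bigotimes_{j\in J}a_{j,y}$. Since $X_JQ=Q*Q=Q$, we get $X_JA=A$. The same operation with $Q'$ and $\beta'$, using $X_JQ'=Q*Q'=0$, gives $X_JA=0$. This is a contradiction.

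Thus each $P_y$ is primitive. Their pairwise products vanish and their sum is the unit, so they are all the primitive idempotents. ∎
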